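\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem*{reone}{Theorem \ref{thm:binary}}
\newtheorem*{retwo}{Theorem \ref{thm:general}}
\newtheorem*{rethree}{Theorem \ref{thm:price}}
\newtheorem*{refour}{Theorem \ref{thm:sep}}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Fair}{\mathrm{Fair}}
\newcommand{\eps}{\epsilon}
\newcommand{\define}[1]{\textbf{#1}}

\title{Beyond the Paradoxes of Fair Computer-Aided Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

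\begin{document}
\maketitle

\begin{abstract}
A decision-maker who is advised by a classifier often also sees the group (e.g., the race) of the individual, and may profit from using it. Morgan and Pass showed that, outside trivial contexts, no classifier with equalized odds removes this incentive in every individual case. We determine when it can be removed at the level of \emph{policy}, so that for every utility function some group-blind policy is nearly optimal in expectation.

For two classes, this is possible exactly when the features in each group predict at least as well as a discounted Wald sequential test that observes nothing but group labels. For any number of classes and groups, we give a characterization with no loss in the parameters: it must be possible to generate ``decoy'' group labels from the features. The optimal trade-off can therefore be approximated by linear programming. Neither a deliberately biased classifier nor group-dependent corrections by the decision-maker can improve it. Finally, we exhibit contexts in which fair decision making is possible although every classifier is far from satisfying equalized odds and predictive parity together.
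\end{abstract}

\section{Introduction}

Risk scores are used to advise judges, lenders and physicians. Since the ProPublica investigation of the COMPAS recidivism score \cite{compas}, much effort has gone into making such scores fair. But a judge who reads a score also sees the defendant. If race still carries information once the score is known, a judge who cares only about accuracy has a reason to use it, and a fair score can lead to unfair decisions.

Morgan and Pass \cite{MP} gave a model of this situation. A random individual has a \define{class} $Y$, a \define{group} $G$ and \define{observable features} $O$; their joint distribution is the \define{context}. A \define{classifier} computes an outcome $Z$ from $O$. A decision-maker (DM) sees $(G,Z)$, takes an action $x$, and receives a utility $u(Y,x)\in[0,1]$. The designer of the classifier does not know $u$. In which contexts can the designer make the whole process fair?

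\paragraph{Fairness for the classifier.}
A classifier satisfies \define{fair treatment}, or equalized odds \cite{HPS}, if $Z$ is independent of $G$ given $Y$. We call it \define{$\alpha$-fair} if this holds up to error $\alpha$. A DM who looks only at $Z$ inherits the guarantee.

\paragraph{Fairness for the decision-maker.}
\emph{Rational fairness} asks that, for every $u$, some group-blind strategy be nearly optimal. Morgan and Pass require this \emph{ex interim}, that is, conditioned on each pair $(g,z)$, however rare. They prove that, given fair treatment, the requirement amounts to \emph{predictive parity} (independence of $Y$ and $G$ given $Z$). They deduce that it can be met only in trivial contexts. With two classes, the base rates must be nearly equal or prediction must be perfect.

An institution that adopts a group-blind policy faces a different question: how much does the policy cost over its whole caseload? Write $V_u(X)$ for the best expected utility of a DM who sees $X$. We say that $Z$ satisfies \define{$(\eps,\delta)$-ex-ante rational fairness} if
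\[
V_u(Z)\ \ge\ e^{-\eps}\,V_u(G,Z)-\delta\qquad\text{for every utility function }u.
\]
Morgan and Pass mention the ex-ante notion in a footnote and note that a weaker impossibility result holds for it, but they do not characterize it. We call a context \define{$(\alpha,\eps,\delta)$-feasible} if some $\alpha$-fair classifier satisfies this condition.

\paragraph{Fairness of the final decision.}
A fair classifier followed by a blind DM is only one route to fair decisions. The designer could instead bias the classifier to offset the DM's use of the group, or the DM could use the group to correct the classifier. We call a context \define{end-to-end feasible} if there is any classifier at all under which every DM has a nearly optimal strategy, blind or not, whose \emph{decisions} are $\alpha$-fair.

\subsection{Our Main Theorems}

We characterize both kinds of feasibility. The characterizations compare the features with an imaginary source of information, which we call \define{fresh labels}. A fresh label is the group of a new random individual who has the same class as the one being judged.

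\paragraph{The case of binary classes.}
Consider a tester who starts with a prior $p$ on the class and sees no features. It draws fresh labels for as long as it likes and then guesses the class. A correct guess after $n$ labels earns $e^{-\eps n}$. This is Wald's sequential testing problem \cite{wald} with discounting. Its value $W_\eps(p)$ depends on the context only through the group sizes and the base rates.

\begin{theorem}[Characterizing binary contexts]\label{thm:binary}
Let $\eps>0$. A binary context with positive base rates is $(0,\eps,0)$-feasible if and only if, in every group and under every prior $p$, the class can be predicted from the features with accuracy at least $W_\eps(p)$. The same condition characterizes end-to-end feasibility.
\end{theorem}

Equivalently, the ROC curve of every group must lie above one benchmark curve. The proof yields a least informative fair classifier, which every other solution can simulate. Fairness thus imposes a \emph{minimum} level of accuracy.

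That minimum can be modest. Take two groups of equal size with the recidivism rates of $56\%$ and $42\%$ quoted in \cite{MP}. A DM with no advice can gain $14\%$ by using the group. If each group has a predictor with both error rates at most $36\%$, then there is an exactly fair classifier under which no DM gains as much as $3\%$. More generally, for a fixed imperfect level of accuracy above chance and a base-rate gap $\Delta$, the best $\eps$ is $\Theta(\Delta^2)$ (Section~\ref{sec:quad}). The ex-interim notion forces $\eps=\Omega(\Delta)$.

\paragraph{The general case.}
A \define{decoy list} is a list of groups $G_1,\dots,G_N$, computed from the features, with two properties. First, the list is $\alpha$-fair. Second, inserting the true group at the front and deleting the last entry changes the distribution of the list by at most $(\eps,\delta)$, even for an observer who knows the class.

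\begin{theorem}[Full characterization]\label{thm:general}
In every context and for every $N$, end-to-end $(\alpha,\eps,\delta)$-feasibility implies that there is an $(\alpha,\eps,\delta)$-decoy list of length $N$, and any such list implies $(\alpha,\eps,\delta+1/N)$-feasibility.
\end{theorem}

Nothing here depends on the number of classes or groups, and the slack vanishes as $N$ grows. So the two kinds of feasibility have the same optimal trade-off. Decoy lists of a given length are the solutions of a linear program, and a variant of that program also optimizes the accuracy of the classifier.

The comparison with a tester extends to all contexts as well. Let $c$ be the least price per fresh label at which no DM would rather buy a batch of labels than use its best exactly fair rule on the features.

\begin{theorem}[A criterion free of dimension]\label{thm:price}
In every context, the infimum of the $\delta$ for which the context is $(0,0,\delta)$-feasible lies between $c$ and $4\sqrt c$. The square root cannot be improved.
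\end{theorem}

\paragraph{Fairness without predictive parity.}
The classical impossibility theorems \cite{KMR,chouldechova} and the theorem of \cite{MP} rest on the conflict between fair treatment and predictive parity (or calibration). Our last theorem shows that this conflict does not by itself prevent fair decision making.

\begin{theorem}[Separation]\label{thm:sep}
For every $\eps\in(0,1]$ there is a $(0,\eps,0)$-feasible context with $O(1/\eps)$ groups in which, for every classifier, the errors in fair treatment and in predictive parity sum to at least $0.99$ in statistical distance. Any such context has $\Omega(1/\eps)$ groups.
\end{theorem}

In these contexts, even a DM who sees the group and optimizes \emph{exactly} makes yes/no decisions that satisfy fair treatment up to statistical distance $O(\sqrt\eps)$. The contexts have exponentially many classes in $1/\eps$.

\subsection{Related Work}

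The incompatibility of equal error rates with calibration or predictive parity is due to Kleinberg, Mullainathan and Raghavan \cite{KMR} and Chouldechova \cite{chouldechova}; see \cite{pleiss,smola} for further and approximate versions. Our model and our question come from \cite{MP}. Our results are consistent with their theorem, which concerns the ex-interim notion.

The closest possibility result is that of Reich and Vijaykumar \cite{RV}. For binary classes and one known decision threshold, they give a condition on ROC curves under which a calibrated score yields equal error rates. They also observe that better features help. Our classifier must serve all utility functions at once, and we allow any number of classes. Kannan, Roth and Ziani \cite{KRZ} study the incentives of a downstream Bayesian employer in a Gaussian model. Other work on designing the information given to a DM includes \cite{LLMO,GMS,SY}. We know of no earlier characterization of ex-ante rational fairness.

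Our tools come from the comparison of experiments \cite{blackwell,lecam64} and from sequential analysis \cite{wald,ABG}. The minimax step in the proof of Theorem~\ref{thm:price} is Le Cam's randomization argument, which van Rooyen \cite{vanrooyen} has extended to constraints such as fairness. The small value of one extra observation is studied in \cite{lecam74,AGSV}. Hiding an extra item by shifting a nearly shift-invariant resource is reminiscent of embezzlement \cite{vDH}. Romano, Bates and Cand\`es \cite{RBC} use fresh labels, which they call fair dummies, to train and test for equalized odds. They draw them using the true class, whereas decoys must be produced without it.

\subsection{Proof Outline}

\paragraph{The group is one more label.}
If $Z$ satisfies fair treatment, then $G$ is distributed as a fresh label given $(Y,Z)$. Rational fairness therefore says that one more label adds little to $Z$ in any decision problem.

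\paragraph{Binary contexts.}
With two classes, a classifier is summarized by its accuracy as a function of the prior. The statement that one more label adds little is then the Bellman inequality of Wald's problem, whose least solution is $W_\eps$. This gives necessity. For sufficiency, we show that $W_\eps$ is itself the accuracy function of a signal. Blackwell's theorem lets us generate this signal within each group.

\paragraph{General contexts.}
Consider a DM whose actions are lists of groups. Whatever list it chooses, it could deviate by inserting the true group at the front. This deviation cannot gain much under any utility function. The minimax theorem then gives one list that works for all utility functions, and this is a decoy list. Conversely, let the classifier show a random number of decoys. Learning $G$ is then like seeing one more decoy, and the values of successive decoys sum to at most $1$.

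\paragraph{The separation.}
Let the class be a large random table, let the group be a random entry of it, and let the features contain a few more entries. These serve as decoys. Predictive parity, however, requires an outcome from which an entry distributed like $G$ can be sampled. Only a few entries are known, so such an outcome must nearly identify the group.

\section{Preliminaries and Definitions}

\subsection{Notation}
We write $\TV(X,X')$ for the statistical distance between the laws of $X$ and $X'$, and $X_{i:j}$ for $(X_i,\dots,X_j)$. Throughout, $\beta=e^{-\eps}$. We use von Neumann's minimax theorem and the following result.

\begin{fact}[Blackwell's theorem for dichotomies \cite{blackwell}]\label{fact:bw}
Let $(P_0,P_1)$ and $(Q_0,Q_1)$ be pairs of distributions on countable sets. Suppose that, for all $p_0,p_1>0$,
\[
\sum_x\max\{p_0P_0(x),p_1P_1(x)\}\ \ge\ \sum_z\max\{p_0Q_0(z),p_1Q_1(z)\}.
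\]
Then a single randomized map sends $P_0$ to $Q_0$ and $P_1$ to $Q_1$.
\end{fact}

\subsection{Classification Contexts}
\begin{definition}
A \define{context} $\cP$ is the distribution of a finitely supported triple $(Y,G,O)$ in which $O$ determines $G$. The supports of $Y$ and $G$ are $\Psi$ and $\G$. A \define{classifier} is a randomized function of $O$ with countable range; we identify it with its output.
\end{definition}

Thus the classifier, like the DM, has access to the group. Put $\gamma_y(g)=\Pr[G=g\mid Y=y]$. The context has \define{positive base rates} if every $\gamma_y(g)$ is positive. The \define{fresh labels} $\Gamma_1,\Gamma_2,\dots$ are, given $Y=y$, independent draws from $\gamma_y$ that are independent of everything else.

\subsection{Fair Treatment}
\begin{definition}
A classifier $Z$ satisfies \define{$\alpha$-fair treatment} if
\[
\Pr[Z=z\mid Y=y,G=g]\le e^{\alpha}\Pr[Z=z\mid Y=y,G=g']
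\]
whenever both sides are defined. Its \define{average treatment error} is $\TV((Y,G,Z),(Y,\Gamma_1,Z))$. Its \define{average parity error} is $\TV((Y,G,Z),(Y,\hat G,Z))$, where $\hat G$ is drawn from $\Pr[G=\cdot\mid Z]$ using independent randomness.
\end{definition}

For positive base rates, the first notion is the one in \cite{MP}. We use \define{$\alpha$-fair} to mean either $\alpha$-fair treatment or average treatment error at most $\alpha$. Either meaning may be fixed throughout, and they agree at $\alpha=0$. Both have the following three properties.
\begin{itemize}
\item[(F1)] A randomized function of an $\alpha$-fair classifier is $\alpha$-fair.
\item[(F2)] The $\alpha$-fair classifiers with a given finite range, viewed as matrices $\Pr[Z=z\mid O=o]$, form a nonempty polytope.
\item[(F3)] An $\alpha$-fair classifier has average treatment error at most $\alpha$.
\end{itemize}
The first two are immediate from the definitions. For the third, $\alpha$-fair treatment gives $\Pr[z\mid y,g]\ge e^{-\alpha}\Pr[z\mid y]$, so the average error is at most $1-e^{-\alpha}\le\alpha$.

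\subsection{Ex-Ante Rational Fairness}
A \define{utility function} is a map $u:\Psi\times\Omega\to[0,1]$, where $\Omega$ is any finite set of actions. For a discrete random variable $X$, let $V_u(X)=\max_s\E\,u(Y,s(X))$. Randomizing $s$ does not change this value.

\begin{definition}
A classifier $Z$ satisfies \define{$(\eps,\delta)$-ex-ante rational fairness} if $V_u(Z)\ge\beta V_u(G,Z)-\delta$ for every $u$. A context is \define{$(\alpha,\eps,\delta)$-feasible} if it has an $\alpha$-fair classifier with this property.
\end{definition}

Ex-interim $\eps$-rational fairness implies the $(\eps,0)$ condition, which implies the $(0,\eps)$ condition. By Markov's inequality, under the $(0,\delta)$ condition each DM's best blind strategy is within $\sqrt\delta$ of optimal, ex interim, for all but a $\sqrt\delta$ fraction of individuals.

\begin{definition}
A context is \define{end-to-end $(\alpha,\eps,\delta)$-feasible} if it has a classifier $Z$ such that, for every $u$, some randomized decision $D=s(G,Z)$ is $\alpha$-fair and has $\E\,u(Y,D)\ge\beta V_u(G,Z)-\delta$.
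\end{definition}

By (F1), feasibility implies end-to-end feasibility with the same parameters.

\section{Characterizing Feasible Contexts}

We begin with $\Psi=\{0,1\}$ and positive base rates. For $p=(p_0,p_1)\in(0,\infty)^2$, the \define{accuracy function} of a random variable $X$ is
\[
A_X(p)=\sum_x\max_{y\in\{0,1\}}\ p_y\Pr[X=x\mid Y=y].
\]
Let $A_g$ be the accuracy function of $O$ conditioned on $G=g$. Define
\[
(\T F)(p)=\sum_{g\in\G}F\big(p_0\gamma_0(g),\,p_1\gamma_1(g)\big),\qquad
w_0(p)=\max\{p_0,p_1\},\qquad w_{n+1}=\max\{w_0,\beta\T w_n\}.
\]
By backward induction, $w_n$ is the value of a tester limited to $n$ labels. The sequence is nondecreasing and bounded by $p_0+p_1$. We let $W_\eps=\lim_n w_n$.

\begin{reone}[restated]
For a binary context with positive base rates and $\eps>0$, the following are equivalent.
\begin{itemize}
\item[(1)] The context is $(0,\eps,0)$-feasible.
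\item[(2)] The context is end-to-end $(0,\eps,0)$-feasible.
\item[(3)] $A_g(p)\ge W_\eps(p)$ for all $g$ and $p$.
\end{itemize}
When they hold, (1) is witnessed by a classifier $Z^*$ with $A_{Z^*}=W_\eps$. Every classifier witnessing (1) can be post-processed to have the same class-conditional laws as $Z^*$.
\end{reone}

We now allow arbitrary contexts, and write $G_0=G$.

\begin{definition}
An \define{$(\alpha,\eps,\delta)$-decoy list} of length $N$ is an $\alpha$-fair classifier $G_{1:N}$ with range $\G^N$ such that
\begin{equation}\label{eq:decoy}
\E\,u(Y,G_{1:N})\ \ge\ \beta\,\E\,u(Y,G_{0:N-1})-\delta\qquad\text{for all }u:\Psi\times\G^N\to[0,1].
\end{equation}
\end{definition}

For $\eps=0$, condition \eqref{eq:decoy} says that $\TV((Y,G_{1:N}),(Y,G_{0:N-1}))\le\delta$. In general, the least $\delta$ for which a decoy list exists is
\[
\delta_N=\min_{G_{1:N}\ \alpha\text{-fair}}\ \sum_{y\in\Psi,\ r\in\G^N}\big(\beta\Pr[Y=y,G_{0:N-1}=r]-\Pr[Y=y,G_{1:N}=r]\big)_+ .
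\]
This is a linear program of size polynomial in $|\G|^N$ and the support size of $\cP$. Let $\delta^*(\alpha,\eps)$ be the infimum of the $\delta$ for which $\cP$ is $(\alpha,\eps,\delta)$-feasible. Define $\delta^*_{\rm end}(\alpha,\eps)$ in the same way for end-to-end feasibility.

\begin{retwo}[restated]
For every context, all $\alpha,\eps,\delta\ge0$ and every $N\ge1$:
\begin{itemize}
\item[(1)] If the context is end-to-end $(\alpha,\eps,\delta)$-feasible, it has an $(\alpha,\eps,\delta)$-decoy list of length $N$.
\item[(2)] If it has such a list, it is $(\alpha,\eps,\delta+1/N)$-feasible.
\end{itemize}
Hence $\delta_N\le\delta^*_{\rm end}\le\delta^*\le\delta_N+1/N$, and so $\delta^*_{\rm end}=\delta^*=\lim_N\delta_N$.
\end{retwo}

\begin{definition}
Let $\Fair_\alpha(u)$ be the largest value of $\E\,u(Y,D)$ over $\alpha$-fair classifiers $D$ with range $\Omega$. The \define{label price} $c_\alpha$ is the least $c\ge0$ such that $\Fair_\alpha(u)\ge V_u(\Gamma_{1:n})-cn$ for all $u$ and all $n\ge1$.
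\end{definition}

\begin{rethree}[restated]
In every context, $c_\alpha-\alpha\le\delta^*(\alpha,0)\le\alpha+4\sqrt{c_\alpha}$. For every $n\ge1$ there is a context with $c_0\le1/n^2$ and $\delta^*(0,0)\ge1/(3n)$.
\end{rethree}

\begin{refour}[restated]
For all $\eps,\eta\in(0,1]$ there is a context with positive base rates and $O_\eta(1/\eps)$ groups in which the following hold.
\begin{itemize}
\item[(1)] Some $0$-fair classifier $Z$ satisfies $(\eps,0)$-ex-ante rational fairness. Moreover, for every $u$, the optimal decision given $(G,Z)$, with ties broken in a fixed order, has average treatment error at most $3\sqrt{\eps\ln|\Omega|}$.
\item[(2)] For every classifier, the average treatment error and the average parity error sum to at least $1-\eta$.
\end{itemize}
On the other hand, every $(\alpha,0,\delta)$-feasible context with $m$ groups and $\alpha+\delta>0$ has an $\alpha$-fair classifier with average parity error at most $7(m(\alpha+\delta))^{1/3}$.
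\end{refour}

\section{Proof of Theorem \ref{thm:binary}}

Write $W=W_\eps$ and $\pi_y=\Pr[Y=y]$. We have already seen that (1) implies (2).

\subsection{Accuracy Functions and the Bellman Inequality}

For $p\in(0,\infty)^2$, consider the two-action utility $u_p(y,x)=\kappa\,(p_y/\pi_y)\,\mathbf 1\{x=y\}$, with $\kappa>0$ small enough that $u_p\le1$. Then
\begin{equation}\label{eq:up}
\E\,u_p(Y,D)=\kappa\sum_yp_y\Pr[D=y\mid Y=y],\qquad V_{u_p}(X)=\kappa A_X(p).
\end{equation}
The next claim uses the standard decomposition of a decision problem into such two-action problems \cite{schervish}. We need the constant term of the decomposition to be nonnegative.

\begin{claim}\label{clm:bellman}
A $0$-fair classifier $Z$ satisfies $(\eps,0)$-ex-ante rational fairness if and only if $A_Z\ge\beta\T A_Z$.
\end{claim}
\begin{proof}
Fairness gives $\Pr[g,z\mid y]=\gamma_y(g)\Pr[z\mid y]$, so $A_{(G,Z)}=\T A_Z$. The ``only if'' direction now follows from \eqref{eq:up}.

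For the converse, fix $u$ and let $\psi(v_0,v_1)=\max_x\big(v_0u(0,x)+v_1u(1,x)\big)$. The function $\psi(1,t)$ is convex and piecewise linear on $t>0$. Suppose its slope increases by $m_j>0$ at the points $t_j>0$. Then
\[
\psi(1,t)=b_0+b_1t+\sum_jm_j\max\{t_j,t\},
\]
where $b_1$ is the slope of the first piece and $b_0$ is the intercept of the last piece. Both are values of $u$, so both are nonnegative. We have $V_u(X)=\sum_x\psi(\Pr[Y=0,X=x],\Pr[Y=1,X=x])$. Since $\psi$ is homogeneous and continuous, it follows that for every $X$,
\[
V_u(X)=b_0\pi_0+b_1\pi_1+\sum_jm_jA_X(\pi_0t_j,\pi_1).
\]
So $A_Z\ge\beta A_{(G,Z)}$ implies $V_u(Z)\ge\beta V_u(G,Z)$.
\end{proof}

\begin{claim}\label{clm:least}
The function $W$ is convex and homogeneous of degree one, and $W=\max\{w_0,\beta\T W\}$. If $F\ge w_0$ and $F\ge\beta\T F$ on $(0,\infty)^2$, then $F\ge W$.
\end{claim}
\begin{proof}
The recursion preserves convexity and homogeneity. These properties and the recursion itself pass to the limit. Since $\T$ is monotone, $F\ge w_n$ implies $F\ge w_{n+1}$.
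\end{proof}

\subsection{Proof that (2) Implies (3)}

Let $Z$ witness end-to-end feasibility. Let $F(p)$ be the supremum of $\sum_yp_y\Pr[D=y\mid Y=y]$ over $0$-fair decisions $D\in\{0,1\}$ computed from $(G,Z)$. Constant decisions show that $F\ge w_0$. The hypothesis applied to $u_p$ gives $F\ge\beta A_{(G,Z)}$.

Choose one such fair decision $D_g$ for each group $g$, and consider the strategy that outputs $D_G$. Since each $D_g$ is fair,
\[
\sum_yp_y\Pr[D_G=y\mid Y=y]=\sum_g\sum_yp_y\gamma_y(g)\Pr[D_g=y\mid Y=y].
\]
Optimizing each $D_g$ separately gives $A_{(G,Z)}\ge\T F$. Hence $F\ge\beta\T F$, and $F\ge W$ by Claim~\ref{clm:least}.

Finally, a fair decision is a randomized function of $O$ that has the same error rates in group $g$ as in the population. Thus $A_g\ge F\ge W$. \qed

\subsection{Proof that (3) Implies (1)}

\begin{lemma}\label{lem:signal}
There are distributions $Q_0,Q_1$ on a countable set such that, for all $p$,
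\[
W(p)=\sum_z\max\{p_0Q_0(z),p_1Q_1(z)\}.
\]
\end{lemma}
\begin{proof}
Let $\phi(t)=W(1,t)$. Claim~\ref{clm:least} and the bound $W\le p_0+p_1$ give
\[
\max\{1,t\}\le\phi(t)\le\max\{1,\ t,\ \beta(1+t)\}.
\]
Since $\beta<1$, we have $\phi(t)=1$ for small $t$ and $\phi(t)=t$ for large $t$. By convexity there are $0<a\le1\le b<\infty$ with
\begin{equation}\label{eq:ab}
\{t:\phi(t)=1\}=(0,a],\qquad\{t:\phi(t)=t\}=[b,\infty).
\end{equation}
The right derivative $\phi'$ is therefore the distribution function of a probability measure $\mu$ on $[a,b]$, and $\phi(t)=1+\int(t-z)_+\,d\mu(z)$. Taking $t\ge b$ shows that $\int z\,d\mu=1$. Hence
\[
\phi(t)=\int\max\{z,t\}\,d\mu(z).
\]

We show that $\mu$ is purely atomic. Let $\lambda_g=\gamma_1(g)/\gamma_0(g)$. On $(a,b)$ we have $\phi(t)>\max\{1,t\}$, so there $\phi(t)=\beta\sum_g\gamma_0(g)\phi(\lambda_gt)$. Differentiating gives
\[
\mu(B)=\beta\sum_g\gamma_1(g)\,\mu(\lambda_gB)\qquad\text{for Borel sets }B\subseteq(a,b).
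\]
Dilations preserve the decomposition of a measure into atomic and atomless parts. So the atomless part $\mu_c$ satisfies the same identity. Its total mass is $\mu_c((a,b))$, which by the identity is at most $\beta$ times its total mass. Thus $\mu_c=0$.

Now take $Q_1(z)=\mu(\{z\})$ and $Q_0(z)=z\,\mu(\{z\})$. The stated formula holds for $p=(1,t)$, and hence for all $p$ by homogeneity.
\end{proof}

Assume (3). By Fact~\ref{fact:bw} and Lemma~\ref{lem:signal}, each group $g$ has a randomized map that sends the law of $O$ given $(Y=y,G=g)$ to $Q_y$, for both values of $y$. Let $Z^*$ apply the map that belongs to the individual's group. Then $Z^*$ is $0$-fair and $A_{Z^*}=W\ge\beta\T W$. By Claim~\ref{clm:bellman}, it witnesses (1).

If $Z$ is any classifier witnessing (1), then $A_Z\ge w_0$, and $A_Z\ge\beta\T A_Z$ by Claim~\ref{clm:bellman}. So $A_Z\ge W$ by Claim~\ref{clm:least}, and Fact~\ref{fact:bw} gives the required post-processing. This completes the proof of Theorem~\ref{thm:binary}. \qed

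\subsection{How Much Accuracy Is Needed}\label{sec:quad}

\begin{corollary}\label{cor:quad}
Consider a binary context with positive base rates, and let $\eps>0$.
\begin{itemize}
\item[(1)] Let $s>1$ and $r=(s/(s-1))^{1/(2s-1)}$. Suppose each group has a yes/no predictor with both error rates at most $1/(1+r)$. Then the context is $(0,\eps,0)$-feasible whenever
\[
e^\eps\ge\max\Big\{\sum_g\gamma_1(g)^s\gamma_0(g)^{1-s},\ \sum_g\gamma_0(g)^s\gamma_1(g)^{1-s}\Big\}.
\]
\item[(2)] Suppose that in some group the two error rates of every yes/no predictor average at least $\eta>0$. Let $H^2=1-\sum_g\sqrt{\gamma_0(g)\gamma_1(g)}$. Then $(0,\eps,0)$-feasibility requires $\eps\ge\eta H^2/(2+2\ln(1/\eta))$.
\end{itemize}
\end{corollary}
\begin{proof}
(1) Let $h(p)=C\,(p_0^sp_1^{1-s}+p_1^sp_0^{1-s})$, where $C$ is the least constant for which $h\ge w_0$. The assumption on $\eps$ gives $\beta\T h\le h$, so $W\le h$ by Claim~\ref{clm:least}. For $t\ge1$, the ratio $h(1,t)/w_0(1,t)=C(t^{1-s}+t^{s})/t=C(t^{-s}+t^{s-1})$ is minimized at $t=r$. By symmetry, $h=W=w_0$ at both $(1,r)$ and $(r,1)$.

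If $p_1/p_0\notin(1/r,r)$, then $W(p)=w_0(p)$ by \eqref{eq:ab}. Otherwise, convexity gives $W(p)\le\frac r{1+r}(p_0+p_1)$. In both cases $W(p)\le A_g(p)$, and Theorem~\ref{thm:binary} applies.

(2) Assume $H>0$ and let $n=\lceil\ln(1/\eta)/H^2\rceil\le(1+\ln(1/\eta))/H^2$. Using $\max\{v,v'\}\ge v+v'-\sqrt{vv'}$,
\[
2-2\eta\ \ge\ A_g(1,1)\ \ge\ W(1,1)\ \ge\ \beta^n(\T^nw_0)(1,1)\ \ge\ \beta^n\big(2-(1-H^2)^n\big)\ \ge\ \beta^n(2-\eta).
\]
So $\beta^n\le1-\eta/2$, which gives $\eps n\ge\eta/2$.
\end{proof}

Consider two groups of fixed proportions whose base rates are bounded away from $0$ and $1$ and differ by $\Delta$. For fixed $s$, the sums in (1) are $1+O(\Delta^2)$, while $H^2=\Theta(\Delta^2)$. Since $r\to1$ as $s\to\infty$, part (1) covers any fixed error rate below $1/2$. This gives the rate $\Theta(\Delta^2)$ stated in the introduction.

In the numerical example, $\gamma_1=(4/7,3/7)$ and $\gamma_0=(22/51,29/51)$. With $s=3/2$ we have $1/(1+r)=1/(1+\sqrt3)>0.36$, and both sums are less than $1.03$.

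\section{Proofs of Theorems \ref{thm:general} and \ref{thm:price}}

\subsection{Proof of Theorem \ref{thm:general} (1)}

Let $Z$ witness end-to-end feasibility. Consider a zero-sum game in which one player picks an $\alpha$-fair list $G_{1:N}$ and the other picks $u:\Psi\times\G^N\to[0,1]$. The first player receives
\[
\Phi(G_{1:N},u)=\E\,u(Y,G_{1:N})-\beta\,\E\,u(Y,G_{0:N-1}).
\]
Both strategy sets are polytopes, by (F2). The payoff is linear in $u$ and linear in the matrix describing the list.

Fix $u$ and regard it as the utility of a DM with action set $\G^N$. By hypothesis, this DM has an $\alpha$-fair decision $G_{1:N}$, computed from $(G,Z)$, with
\[
\E\,u(Y,G_{1:N})\ge\beta V_u(G,Z)-\delta.
\]
The shifted list $G_{0:N-1}$ is also an action computed from $(G,Z)$, so $\E\,u(Y,G_{0:N-1})\le V_u(G,Z)$. Therefore $\Phi(G_{1:N},u)\ge-\delta$.

Every $u$ thus has a reply with payoff at least $-\delta$. By the minimax theorem, a single $\alpha$-fair list has payoff at least $-\delta$ against every $u$. This is \eqref{eq:decoy}. \qed

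\subsection{Proof of Theorem \ref{thm:general} (2)}

Draw $L$ independently and uniformly from $\{0,\dots,N-1\}$, and output $Z=G_{1:L}$. This classifier is $\alpha$-fair by (F1).

Fix a utility function $u$ and $t\le N-1$. Apply \eqref{eq:decoy} to the function that runs an optimal strategy for $G_{0:t}$ on the first $t+1$ entries of a list and returns the resulting utility. This gives
\[
V_u(G_{1:t+1})\ge\beta V_u(G_{0:t})-\delta.
\]
The outcome $Z$ reveals $L$, and all values lie in $[0,1]$. Therefore
\begin{align*}
V_u(Z)=\frac1N\sum_{t=0}^{N-1}V_u(G_{1:t})
&\ge\frac1N\sum_{t=0}^{N-1}V_u(G_{1:t+1})-\frac1N\\
&\ge\frac\beta N\sum_{t=0}^{N-1}V_u(G_{0:t})-\delta-\frac1N
=\beta V_u(G,Z)-\delta-\frac1N.
\end{align*}
This completes the proof of Theorem~\ref{thm:general}. \qed

\subsection{Optimizing Accuracy}

The designer may also want the outcome to contain an accurate recommendation $B_0$ from a finite set $\mathcal B$. An \define{annotated decoy list} is an $\alpha$-fair classifier $(B_0,R_1,\dots,R_N)$, with $R_t\in\G\times\mathcal B$, that satisfies \eqref{eq:decoy} with $R_t$ in place of $G_t$. Here $R_0=(G,B_0)$.

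\begin{proposition}\label{prop:acc}
Suppose $Z$ witnesses $(\alpha,\eps,\delta)$-feasibility and $B\in\mathcal B$ is computed from $Z$. Then for every $N$ there is an annotated decoy list in which $B_0$ has the same law as $B$ given $O$. Conversely, every annotated decoy list yields a classifier that witnesses $(\alpha,\eps,\delta+1/N)$-feasibility and includes $B_0$ in its outcome.
\end{proposition}
\begin{proof}
For the first statement, play the game above over $\alpha$-fair annotated lists in which $B_0$ has the prescribed law. This is a linear restriction. Given $u$, reply with $B_0=B$ and with $R_{1:N}$ an optimal decision for $u$ based on $Z$. The reply is computed from $Z$, so it is $\alpha$-fair. Its shift $R_{0:N-1}$ is computed from $(G,Z)$, so the payoff is at least $V_u(Z)-\beta V_u(G,Z)\ge-\delta$. The minimax theorem applies as before.

For the second statement, output $(B_0,R_{1:L})$ with $L$ as above. When $L=t$, a blind DM obtains at least $V_u(R_{1:t})$, and a DM who sees the group obtains $V_u(R_{0:t})$. The same chain of inequalities applies.
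\end{proof}

Any expected utility of $B_0$ is a linear function of the list. So one linear program finds a classifier whose recommendation is at least as good as that of every $(\alpha,\eps,\delta)$ solution, at a cost of $1/N$ in $\delta$.

\subsection{Proof of Theorem \ref{thm:price}}

For a list $G_{1:N}$, let $d_t=\TV((Y,G_{1:t}),(Y,\Gamma_{1:t}))$. Note that $0=d_0\le d_1\le\dots\le d_N$.

\begin{lemma}\label{lem:hybrid}
An $(\alpha,0,\delta)$-decoy list has $d_t\le t(\alpha+\delta)$ for all $t\le N$. Conversely, every $\alpha$-fair list is an $(\alpha,0,\alpha+2d_N)$-decoy list.
\end{lemma}
\begin{proof}
For an $\alpha$-fair list and $t<N$ we have
\begin{equation}\label{eq:hyb}
\TV\big((Y,G_{0:t}),(Y,\Gamma_{1:t+1})\big)\le\alpha+d_t.
\end{equation}
Indeed, replacing $G_0$ by a fresh label costs at most $\alpha$, by (F1) and (F3). Replacing $G_{1:t}$ by further fresh labels then costs at most $d_t$, because the first label is now generated from $Y$ alone.

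For a decoy list, $(Y,G_{1:t+1})$ is within $\delta$ of $(Y,G_{0:t})$. So \eqref{eq:hyb} gives $d_{t+1}\le\delta+\alpha+d_t$. For the converse, \eqref{eq:hyb} with $t=N-1$ shows that $(Y,G_{0:N-1})$ is within $\alpha+d_{N-1}+d_N$ of $(Y,G_{1:N})$.
\end{proof}

\paragraph{The lower bound.}
Suppose the context is $(\alpha,0,\delta)$-feasible. By Theorem~\ref{thm:general} it has a decoy list of any length $n$. Decisions based on the list are $\alpha$-fair, so Lemma~\ref{lem:hybrid} gives
\[
\Fair_\alpha(u)\ge V_u(G_{1:n})\ge V_u(\Gamma_{1:n})-n(\alpha+\delta).
\]
Hence $c_\alpha\le\alpha+\delta$.

\paragraph{The upper bound.}
Write $c=c_\alpha\le1$ and fix $N$. For every $u:\Psi\times\G^N\to[0,1]$, some $\alpha$-fair list satisfies
\[
\E\,u(Y,G_{1:N})=\Fair_\alpha(u)\ge V_u(\Gamma_{1:N})-cN\ge\E\,u(Y,\Gamma_{1:N})-cN.
\]
By the minimax theorem, one $\alpha$-fair list has $\E\,u(Y,G_{1:N})\ge\E\,u(Y,\Gamma_{1:N})-cN$ for all $u$. That is, $d_N\le cN$. Lemma~\ref{lem:hybrid} and Theorem~\ref{thm:general} give
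\[
\delta^*(\alpha,0)\le\alpha+2cN+1/N.
\]
If $c>0$, take $N=\lfloor1/\sqrt c\rfloor\ge1/(2\sqrt c)$. If $c=0$, let $N\to\infty$.

The contexts that show the square root to be necessary are constructed in Appendix~\ref{app:tight}. \qed

\section{Proof of Theorem \ref{thm:sep}}

\subsection{The Context}
Set
\[
\xi=\eta/6,\qquad n=\lceil\ln(1/\xi)/\eps\rceil,\qquad\tau=\xi/(n+1),\qquad q=\lceil1/(\tau\xi)\rceil,\qquad K=\lceil1/\xi\rceil.
\]
The class $Y$ is a uniformly random function from $[q]$ to $[K]$. The groups are the $qK=O_\eta(1/\eps)$ pairs $(i,v)\in[q]\times[K]$. To draw from $\gamma_y$, choose $i$ uniformly and set $v=y(i)$; then, with probability $\tau$, resample $v$ uniformly. All base rates are positive.

The features consist of $G$, of $n$ further independent labels from $\gamma_Y$, and of an independent coin that shows heads with probability $\beta^{n+1}\le\xi$. On heads, the features also contain $Y$.

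\subsection{Proof of Theorem \ref{thm:sep} (1)}

Consider the geometric law $\Pr[L=t]=(1-\beta)\beta^t$ for $t\ge0$. It has $\Pr[L>n]=\beta^{n+1}$. On tails, the classifier draws $L$ conditioned on $L\le n$ and outputs the first $L$ of the further labels. On heads, it draws $L$ conditioned on $L>n$ and uses $Y$ to generate $L$ labels. So $(Y,G,Z)$ is distributed as $(Y,G,\Gamma_{1:L})$ with $L$ geometric and independent. In particular, $Z$ is $0$-fair. Writing $v_t=V_u(\Gamma_{1:t})\ge0$,
\[
V_u(Z)=\sum_{t\ge0}(1-\beta)\beta^tv_t\ \ge\ \beta\sum_{t\ge0}(1-\beta)\beta^tv_{t+1}=\beta V_u(G,Z).
\]

Now let $D$ be the optimal decision given $(G,Z)$. It depends only on the posterior of $Y$, so it is a symmetric function of the $L+1$ labels that the DM sees. Condition on $Y=y$ and $L=t$. The labels are then independent and identically distributed, so their mutual informations with $D$ are equal and sum to at most $\ln|\Omega|$. By Pinsker's inequality, $(G,D)$ is within $\sqrt{\ln|\Omega|/(2(t+1))}$ of the product of its marginals.

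It remains to average over $y$ and $t$. Splitting the sum at $t+1=\ell$, where $\ell=1/(1-\beta)$, we get
\[
\E\,(L+1)^{-1/2}\le(1-\beta)\cdot2\sqrt\ell+1/\sqrt\ell=3\sqrt{1-\beta}\le3\sqrt\eps.
\]
This gives the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:sep} (2)}

Let $Z$ be any classifier. Call a group $g$ \emph{heavy} for $z$ if $\Pr[G=g\mid Z=z]\ge\tau$. At most $1/\tau$ groups are heavy for each $z$. Let $S$ be the set of triples $(y,g,z)$ such that $g$ lies on the graph of $y$ and is not heavy for $z$.

A fresh label lies on the graph of $Y$ with probability at least $1-\tau$. Given $(Y,Z)$, it takes any particular value with probability at most $1/q$. Hence
\[
\Pr[(Y,\Gamma_1,Z)\in S]\ge1-\tau-1/(\tau q)\ge1-2\xi.
\]

Next consider $\hat G$, drawn from $\Pr[G=\cdot\mid Z]$. If $(Y,\hat G,Z)\in S$, then one of three events occurs.
\begin{itemize}
\item The coin shows heads, or one of the $n+1$ labels in $O$ was resampled. This has probability at most $2\xi$.
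\item The group $\hat G$ is one of the $n+1$ labels in $O$ and is not heavy for $Z$. Conditioned on $(O,Z)$, this has probability at most $(n+1)\tau=\xi$.
\item The first event fails, and $\hat G=(i,Y(i))$ for an index $i$ that does not occur in $O$. When the first event fails, $Y(i)$ is uniform given $(O,Z,\hat G)$ for every such index. So this has probability at most $1/K\le\xi$.
\end{itemize}
Thus $\TV((Y,\Gamma_1,Z),(Y,\hat G,Z))\ge1-6\xi=1-\eta$. The triangle inequality through $(Y,G,Z)$ finishes the proof. \qed

\subsection{Contexts with Few Groups}

We prove the last statement of Theorem~\ref{thm:sep}. Let $\theta=\alpha+\delta$. We may assume that $m\theta\le1$. Let $Z$ be an $(\alpha,0,\delta)$-decoy list of length $N=\lceil(m/\theta^2)^{1/3}\rceil$, which exists by Theorem~\ref{thm:general}. Let $G^*$ be a uniformly random entry of $Z$.

By the Cauchy--Schwarz inequality, the empirical distribution of $N$ fresh labels is within expected distance $\frac12\sqrt{m/N}$ of $\gamma_Y$. By Lemma~\ref{lem:hybrid}, the same holds for $Z$ with an extra error $N\theta$. Together with (F3), this gives
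\[
\rho:=\TV\big((Y,G,Z),(Y,G^*,Z)\big)\le\alpha+N\theta+\tfrac12\sqrt{m/N}.
\]
Both $\hat G$ and $G^*$ are generated from $Z$ alone, and $(\hat G,Z)$ has the law of $(G,Z)$. Hence
\[
\TV\big((Y,\hat G,Z),(Y,G^*,Z)\big)=\TV\big((G,Z),(G^*,Z)\big)\le\rho.
\]
The average parity error is therefore at most $2\rho\le4\theta+3(m\theta)^{1/3}\le7(m\theta)^{1/3}$. Since $(0,\eps,0)$-feasibility implies $(0,0,\eps)$-feasibility, a separation with $\eta\le1/2$ needs $m=\Omega(1/\eps)$. \qed

\begin{thebibliography}{99}

\bibitem{compas} J.~Angwin, J.~Larson, S.~Mattu and L.~Kirchner. Machine bias. \emph{ProPublica}, 2016.

\bibitem{ABG} K.~J. Arrow, D.~Blackwell and M.~A. Girshick. Bayes and minimax solutions of sequential decision problems. \emph{Econometrica} 17, 1949.

\bibitem{AGSV} B.~Axelrod, S.~Garg, V.~Sharan and G.~Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In \emph{ICML}, 2020.

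\bibitem{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 1953.

\bibitem{chouldechova} A.~Chouldechova. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. \emph{Big Data} 5, 2017.

\bibitem{vDH} W.~van Dam and P.~Hayden. Universal entanglement transformations without communication. \emph{Physical Review A} 67, 2003.

\bibitem{GMS} T.~Gillis, B.~McLaughlin and J.~Spiess. On the fairness of machine-assisted human decisions. Working paper, 2023.

\bibitem{HPS} M.~Hardt, E.~Price and N.~Srebro. Equality of opportunity in supervised learning. In \emph{NeurIPS}, 2016.

\bibitem{KRZ} S.~Kannan, A.~Roth and J.~Ziani. Downstream effects of affirmative action. In \emph{FAT*}, 2019.

\bibitem{KMR} J.~Kleinberg, S.~Mullainathan and M.~Raghavan. Inherent trade-offs in the fair determination of risk scores. In \emph{ITCS}, 2017.

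\bibitem{lecam64} L.~Le Cam. Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics} 35, 1964.

\bibitem{lecam74} L.~Le Cam. On the information contained in additional observations. \emph{Annals of Statistics} 2, 1974.

\bibitem{LLMO} A.~Liang, J.~Lu, X.~Mu and K.~Okumura. Algorithm design: A fairness-accuracy frontier. arXiv:2112.09975.

\bibitem{MP} A.~Morgan and R.~Pass. Paradoxes in fair computer-aided decision making. arXiv:1711.11066, 2017.

\bibitem{pleiss} G.~Pleiss, M.~Raghavan, F.~Wu, J.~Kleinberg and K.~Q. Weinberger. On fairness and calibration. In \emph{NeurIPS}, 2017.

\bibitem{RV} C.~Lazar Reich and S.~Vijaykumar. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? In \emph{FORC}, 2021.

\bibitem{RBC} Y.~Romano, S.~Bates and E.~Cand\`es. Achieving equalized odds by resampling sensitive attributes. In \emph{NeurIPS}, 2020.

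\bibitem{vanrooyen} B.~van Rooyen. Beyond Blackwell: Constrained data processing inequalities. arXiv:2611.00510, 2026.

\bibitem{schervish} M.~J. Schervish. A general method for comparing probability assessors. \emph{Annals of Statistics} 17, 1989.

\bibitem{smola} D.~M. Smola and A.~Smola. The Pok\'emon theorem: Fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.

\bibitem{SY} P.~Strack and K.~H. Yang. Privacy-preserving signals. \emph{Econometrica} 92, 2024.

\bibitem{wald} A.~Wald. Sequential tests of statistical hypotheses. \emph{Annals of Mathematical Statistics} 16, 1945.

\end{thebibliography}

\appendix

\section{On the Square Root in Theorem \ref{thm:price}}\label{app:tight}

We construct a context with $c_0\le1/n^2$ and $\delta^*(0,0)\ge1/(3n)$. The features contain $n^2$ labels, one of which is secretly a fingerprint of the whole collection. A list that uses many of these labels is likely to include the fingerprint. An observer who knows the class can then tell that the true group came from outside the collection.

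\paragraph{The context.}
Let $M=n^2$, let $q$ be large, and let $K=q^{M+1}$. The class is a pair $Y=(\kappa,\chi)$ of independent uniformly random functions $\kappa:[q]\to[K]$ and $\chi:[q]^M\to[K]$. Draw $i_0,\dots,i_M\in[q]$ and $J\in[M]$ independently and uniformly, and put $I=(i_1,\dots,i_M)$. The group is $G=(i_0,\kappa(i_0))$. The features are $O=(G,e_1,\dots,e_M)$, where
\[
e_s=(i_s,\kappa(i_s))\quad\text{for }s\ne J,\qquad e_J=(i_J,\chi(I)).
\]
We call $i$ the \emph{index} and $v$ the \emph{value} of a pair $(i,v)$. The pair is \emph{genuine} if $v=\kappa(i)$. Fresh labels are uniformly random genuine pairs.

\paragraph{The label price.}
For $t\le M$, the classifier $e_{1:t}$ is $0$-fair. It can be coupled with $t$ fresh labels so that they agree unless $J\le t$. So $\Fair_0(u)\ge V_u(\Gamma_{1:t})-t/M$. For $t>M$ this inequality holds because utilities lie in $[0,1]$. Hence $c_0\le1/M$.

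\paragraph{The lower bound.}
Let $G_{1:n+1}$ be a $(0,0,\delta)$-decoy list. Below, $o(1)$ refers to $q\to\infty$ with $n$ fixed, uniformly over lists. Consider four bad events, where $1\le t\le n+1$.
\begin{itemize}
\item The indices $i_0,\dots,i_M$ are not distinct. This has probability at most $(M+1)^2/q$.
\item Some $G_t$ has index $i_0$. The list is $0$-fair and $i_0$ is independent of $Y$, so $i_0$ is independent of the list. The probability is at most $(n+1)/q$.
\item Some $G_t$ is genuine and has an index outside $\{i_s:0\le s\le M,\ s\ne J\}$. Given $O$, $J$ and the list, $\kappa$ is uniform at such an index. The probability is at most $(n+1)/K$.
\item Some $G_t$ has value $\chi(I')$ for a tuple $I'\ne I$. Each such $\chi(I')$ is uniform given $O$, $J$ and the list. The probability is at most $(n+1)q^M/K$.
\end{itemize}
Together these events have probability $o(1)$. Outside them, every genuine $G_t$ is one of $e_1,\dots,e_M$.

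Consider the following test on a class and a list. It accepts if the first entry is genuine, with index $i$ say, and some later entry has value $\chi(I')$ for a tuple $I'$ that does not contain $i$.

Outside the bad events, the test rejects $(Y,G_{1:n+1})$, since acceptance would force both $I'=I$ and $i\in I$. On the other hand, it accepts $(Y,G_{0:n})$ whenever the indices are distinct and $e_J$ occurs in $G_{1:n}$. We bound the probability of this last event.

Let $U$ be the number of $s\in[M]$ for which $e_s$ occurs in $G_{1:n}$. By Lemma~\ref{lem:hybrid}, the entries of $G_{1:n}$ are genuine and distinct with probability at least $1-n\delta-o(1)$. So with probability at least $1-n\delta-o(1)$, the indices are distinct and $U\ge n$. Conditioned on any distinct indices, the values in $O$ are independent and uniform whatever $J$ is. Thus $J$ is uniform given $O$ and the list, and $e_J$ occurs in $G_{1:n}$ with conditional probability $U/M$. Applying \eqref{eq:decoy} to the test gives
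\[
\delta\ \ge\ \frac nM(1-n\delta)-o(1)=\frac1n-\delta-o(1).
\]
So $\delta\ge1/(3n)$ for large $q$. By Theorem~\ref{thm:general}, $\delta^*(0,0)\ge1/(3n)$. \qed

\end{document}
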